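# Limits of the scaling law for learning in data compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When LZ77 compresses a file $B$ appended to a file $A$, its longest matches pass from $A$ to $B$ near a crossover length $L_B=L_A^\alpha$. Puglisi, Benedetto, Caglioti, Loreto and Vulpiani conjectured that, if correlations decay fast enough, this passage follows a universal function on a window of width $\sqrt{\ln L_A}$ in $\ln L_B$. We show that the conjecture fails even when $B$ is a fair coin and $A$ is one-dependent. We then determine how much of it survives for sources with summable $\psi$-mixing coefficients whose forward and backward conditional probabilities are bounded below on the words of $B$. Let $r(N)$ be a concave sublinear bound on the deviation of the block cross entropy from linear growth. If $r$ is bounded, the learning function exists and is Gaussian, possibly degenerate. In general the transient lies within $O(w)$ of the predicted crossover, where $w^2\asymp r(w)\ln L_A$. For every unbounded $r$, a one-dependent source on three letters attains this bound against a fair coin. We also construct transients with stable laws and with prescribed smooth shapes on an interval. Finally, we give a binary counterexample without forbidden words, in which the conditional probabilities are not bounded below.

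## I. Introduction

Compression algorithms offer a way of comparing two sequences without modelling either of them. The LZ77 algorithm [2] replaces each piece of a file by a pointer to its longest earlier match, so it compresses a new text well when it has already read a similar one. Ziv and Merhav [3] turned this observation into an estimator of relative entropy. Benedetto, Caglioti and Loreto [4] used it to classify languages and authors, by appending a file $B$ to a file $A$ and compressing the result.

The comparison lasts only until the algorithm finds better matches in $B$ itself. Puglisi, Benedetto, Caglioti, Loreto and Vulpiani [1] studied this transient through the probability $P(L_A,L_B)$ that the longest match still lies in $A$ after $L_B$ letters of $B$. They placed the crossover at $L_B=L_A^\alpha$, where $\alpha$ is the ratio of the entropy to the cross entropy. They conjectured that, for sources with short memory, $P$ collapses onto a universal *learning function* on the scale $\sqrt{\ln L_A+\ln L_B}$. They tested this numerically on Bernoulli schemes, Markov chains and the Lozi map.

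The position of the crossover is well understood. Following Wyner and Ziv [5], Kontoyiannis [6] related waiting times to word probabilities for $\psi$-mixing sources. Cristadoro, Degli Esposti, Jakšić and Raquépas [7] extended the first-order theory to decoupled sources.

Less is known about the shape of the transient. Gaussian limits for waiting times are known in Markov and Gibbs settings [6, 8, 9], and for likelihoods of hidden Markov models under regularity assumptions [10]. Benoist, Cuneo, Jakšić and Pillet [11] found hidden Markov examples whose log-likelihood ratio violates the central limit theorem. For abstract subadditive processes, Ishitani [12] proved a central limit theorem. Auffinger, Damron and Hanson [13] compared their fluctuations with the convergence of their means, under moment assumptions.

In this paper we show that no assumption on mixing rates can imply the conjecture. We then look for the assumption that does. For a class of pairs that we call regular, the relevant quantity is the error $\tilde H_N-N\tilde h$ in the block cross entropy. This is a two-source analogue of Grassberger's effective measure complexity [14].

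For regular pairs with short memory, Theorem 1 proves the conjectured scaling when this error is bounded, and bounds the extent of the transient when it is not. Theorem 3 shows that the bound is attained for every concave, sublinear, unbounded rate of growth of the error, however slow. Theorem 2 shows that the shape of the learning function is not universal even when the scaling holds. Theorem 4 shows that regularity cannot be dropped from Theorem 1.

The paper is organized as follows. Section II fixes the definitions, and Section III states the conjecture and reduces it to a question on word probabilities. Section IV proves the positive result. Section V constructs the counterexamples, and Section VI transfers them to the sequential LZ77 parsing. Section VII contains the conclusions.

## II. Basic concepts

A source is a stationary process on a finite alphabet. We write $p(x)$ and $q(x)$ for the probabilities of a word $x$ under the sources $A$ and $B$. The block entropy and block cross entropy are

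$$
H_N=-\sum_{|x|=N}q(x)\ln q(x),\qquad \tilde H_N=-\sum_{|x|=N}q(x)\ln p(x).
$$

Their rates are $h=\lim H_N/N$ and $\tilde h=\lim\tilde H_N/N=h+d(B\|A)$. We assume $h>0$ and put $\alpha=h/\tilde h$. We shall check that $\tilde h$ exists and is finite in each case considered.

For a source $(X_i)$, let

$$
\psi(g)=\sup\left|\frac{\Pr(E\cap E')}{\Pr(E)\Pr(E')}-1\right|,
$$

where $E$ depends on $(X_i)_{i\le0}$ and $E'$ on $(X_i)_{i>g}$. The source has **short memory** if $\sum_g\min(1,\psi(g))<\infty$. It is **one-dependent** if $\psi(1)=0$, that is, if past and future become independent when one letter between them is discarded.

The pair $(A,B)$ is **regular** if there is $c>0$ such that

$$
p(x)\ge c\,p(x'),\qquad q(x)\ge c\,q(x')
$$

whenever $q(x)>0$ and $x'$ is $x$ with its first or its last letter removed.

A **gauge** is a concave function $r\ge0$ on $[0,\infty)$ with $r(N)=N$ on $[0,1]$ and $r(N)/N\to0$. For $n\ge1$, its **width** $w=w_r(n)$ is the positive solution of

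$$
w^2=n\,r(w). \tag{1}
$$

Thus $\sqrt n\le w\le n$ and $w=o(n)$. Moreover, $w/\sqrt n\to\infty$ exactly when $r$ is unbounded. If $r(N)=N^{2-a}$ for $N\ge1$, with $1<a<2$, then $w=n^{1/a}$.

The letters $c,C$ denote positive constants that may depend on the sources and change from line to line. The symbols $O_P$ and $o_P$ denote bounds in probability.

## III. Match lengths and the learning function

### A. The scaling conjecture

We use the idealized problem of [1]. Take three independent samples: a file of length $L_A$ from $A$, a file of length $L_B$ from $B$, and a sequence $X=X_1X_2\ldots$ from $B$. Let $n_A$ and $n_B$ be the lengths of the longest prefixes of $X$ that occur in the two files. Define

$$
P=P(L_A,L_B)=\Pr(n_A>n_B).
$$

This is nonincreasing in $L_B$. All limits are taken as $L_A\to\infty$, and we put

$$
n=\left\lfloor\frac{\ln L_A}{\tilde h}\right\rfloor,\qquad u=\ln L_B-\alpha\ln L_A,\qquad s=\frac{u}{\sqrt{\ln L_A+\ln L_B}} .
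$$

The pair **has learning function** $f$ if $f$ is nonincreasing, $f(-\infty)=1$, $f(+\infty)=0$, and $P\to f(s_0)$ whenever $s$ tends to a continuity point $s_0$ of $f$. The conjecture of [1, Eq. (20)] is that such a function exists, and is universal, when correlations decay sufficiently fast. We have placed $\alpha$ so that $s$ vanishes at the crossover $L_B=L_A^\alpha$. For bounded $s$ one has $s=u/\sqrt{(h+\tilde h)n}+o(1)$.

### B. Reduction to word probabilities

Extend $X$ to a two-sided sequence and set

$$
I_{i,j}=-\ln p(X_{i+1}\ldots X_j),\qquad F_{i,j}=I_{i,j}-(j-i)\tilde h .
$$

Write $I_m=I_{0,m}$ and $F_m=F_{0,m}$. Primes denote the same quantities with $q,h$ in place of $p,\tilde h$. In the next two lemmas both sources have short memory. The first is the estimate of Kontoyiannis [6].

**Lemma 1.** *Let $m=O(\ln L_A)$ be deterministic and let $\Delta=2\ln\ln L_A$. With probability tending to one,*

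$$
I_m\ge\ln L_A+\Delta\ \Rightarrow\ n_A<m,\qquad I_m\le\ln L_A-\Delta\ \Rightarrow\ n_A\ge m .
$$

*The same holds for $I'_m$, $L_B$ and $n_B$.*

*Proof.* Condition on $x=X_1\ldots X_m$. This word occurs in the first file with probability at most $L_Ap(x)$, which gives the first implication. For the second, choose $g$ with $\psi(g)\le1/2$ and look at windows of length $m$ separated by gaps of length $g$. The probability that none of them equals $x$ is at most $(1-p(x)/2)^{\lfloor L_A/(m+g)\rfloor}$. This tends to zero uniformly when $p(x)\ge(\ln L_A)^2/L_A$. ∎

**Lemma 2.** *Let $\sqrt n\le w=o(n)$ and $u=O(w)$. Suppose that $F_n=O_P(w)$, and that $F_m-F_n=o_P(w)$ for every deterministic $m=n+O(w)$. Suppose the same for $F'$. Then*

$$
h\,(n_A-n_B)=F'_n-\alpha F_n-u+o_P(w). \tag{2}
$$

*Proof.* For fixed real $t$ and $m=n+\lfloor tw\rfloor$,

$$
I_m-\ln L_A=\tilde h\,tw+F_n+o_P(w).
$$

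By Lemma 1, outside an event of vanishing probability, $n_A\ge m$ if $\tilde h\,tw+F_n<-\varepsilon w$, and $n_A<m$ if $\tilde h\,tw+F_n>\varepsilon w$. Apply this on an arbitrarily fine and long finite grid of values of $t$. Since $F_n/w$ is tight,

$$
n_A=n-F_n/\tilde h+o_P(w).
$$

In the same way, $n_B=n+(u-F'_n)/h+o_P(w)$. Subtracting gives (2). ∎

## IV. Cross entropy and learning

**Theorem 1.** *Let $A$ and $B$ have short memory and form a regular pair. Then $\tilde h$ exists and is finite. Let $r$ be a gauge with $\tilde H_N-N\tilde h=O(r(N))$, and let $w=w_r(n)$.*

*(a) There is $C$ such that, for every fixed $t>0$,*

$$
\limsup P\le C/t\ \text{ if } u\ge tw,\qquad \liminf P\ge1-C/t\ \text{ if } u\le-tw .
$$

*(b) If $r$ is bounded, the pair has the learning function $f(s)=\Pr(\sigma Z>s)$, where $Z$ is standard normal and $\sigma\ge0$.*

Some gauge always applies, because an $o(N)$ sequence has a concave $o(N)$ majorant. Part (b) includes irreducible aperiodic Markov chains such that every transition allowed by $B$ is allowed by $A$. In that case $\tilde H_N$ is affine in $N\ge1$, and the conclusion can also be derived from [6].

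### A. A variance bound

By regularity, moving an endpoint of $I_{i,j}$ by one changes it by a bounded amount.

Choose $g$ with $\psi(g)\le1/2$ for $A$. Suppose $q(xy)>0$, and let $y'$ be $y$ without its first $g$ letters, or the empty word if $|y|\le g$. Then

$$
p(xy)\le\tfrac32p(x)p(y')\le\tfrac32c^{-g}p(x)p(y).
$$

Hence $\tilde H_N-C$ is superadditive and $O(N)$. By Fekete's lemma $\tilde h$ exists, and

$$
F_{i,k}\ge F_{i,j}+F_{j,k}-C\quad(i\le j\le k),\qquad \mathbb EF_N\le C. \tag{3}
$$

The same argument applies to the pair $(B,B)$. Since $H_N\ge Nh$, it gives $H_N-Nh=O(1)$. Everything proved below for $F$ therefore holds for $F'$ with a bounded gauge.

Let $\mathcal F_i$ be generated by $(X_j)_{j\le i}$, and write

$$
F_{i,N}=\sum_{k=i}^{N-1}(F_{k,N}-F_{k+1,N}).
$$

The $k$-th term is bounded and depends only on letters after position $k$. Conditioning on $\mathcal F_i$ changes its mean by at most $C\min(1,\psi(k-i))$, where $\psi$ now refers to $B$. Summing over $k$ gives

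$$
|\mathbb E[F_{i,N}\mid\mathcal F_i]|\le Cr(N)\qquad(0\le i\le N). \tag{4}
$$

The defect $D=F_N-F_i-F_{i,N}$ is bounded below by (3) and has mean $O(r(N))$. Hence $\mathbb E|D|\le Cr(N)$. The increments $\eta_i=F_i-F_{i-1}$ are bounded and $\mathcal F_i$-measurable, so (4) gives

$$
\mathbb EF_N^2=\sum_{i=1}^N\mathbb E\eta_i^2+2\sum_{i=1}^N\mathbb E[\eta_i(F_N-F_i)]\le CNr(N). \tag{5}
$$

### B. The width of the transient

Used at $N=n$, the bound (5) gives the scale $\sqrt{nr(n)}$, which is in general too large. We use it at the scale $w$ instead.

Let $m\le2n$ and $k=\lceil w\rceil$. Divide $X_1\ldots X_m$ into $l\le3n/w$ segments of length $k$, the last possibly shorter. By (1), $l\le l\,r(k)\le6w$. Let $\Phi$ be the sum of $F$ over the segments, so that $|\mathbb E\Phi|\le Cw$.

The correlation coefficient between the terms of two segments at distance $j$ in the list is at most $\min(1,\psi(j-1))$ in absolute value. Thus (5) gives

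$$
\operatorname{Var}\Phi\le C\,l\,k\,r(k)\le Cw^2 .
$$

By (3), $F_m-\Phi\ge-Cl$ and $\mathbb E(F_m-\Phi)\le Cw$. Therefore $\mathbb E|F_m-\Phi|\le Cw$, and

$$
\mathbb E|F_m|+\mathbb E|F'_m|\le Cw\qquad(m\le2n). \tag{6}
$$

To prove (a), monotonicity lets us assume $u=tw+o(1)$. Take $m=n+\lceil tw/(2h)\rceil$. If $n_A>n_B$, then $n_A\ge m$ or $n_B<m$. By Lemma 1, up to a vanishing probability, the first event forces $F_m\le-tw/3$ and the second forces $F'_m\ge tw/3$. Markov's inequality and (6) give $\limsup P\le C/t$.

For $u=-tw+o(1)$, take $m=n-\lceil tw/(2h)\rceil$. If $n_A\le n_B$, then $n_A<m$ or $n_B\ge m$, and the same argument applies. This proves (a).

### C. The Gaussian case

Assume now that $r$ is bounded. We combine Kingman's decomposition of a subadditive process [15] with Gordin's $L^1$ martingale method (see [16]). Three published facts are needed.

1. If $\Pi$ is a linear contraction of $L^1$ and $\sup_N\|\sum_{k<N}\Pi^k\xi\|_1<\infty$, then $\xi=\zeta-\Pi\zeta$ for some $\zeta\in L^1$ [17].
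2. A martingale $M_N=\delta_1+\dots+\delta_N$ satisfies $\lambda\Pr(\sum_{i\le N}\delta_i^2>\lambda^2)\le3\,\mathbb E|M_N|$ for all $\lambda>0$ [18].
3. If the differences $\delta_i$ are stationary, ergodic and square integrable, then $M_N/\sqrt N$ converges to a centered normal law of variance $\mathbb E\delta_1^2$ [19].

Let $\vartheta$ be the shift. The variables

$$
\xi^{(K)}=\frac1K\sum_{k=1}^K(F_{-k,0}-F_{-k,-1})
$$

are uniformly bounded and $\mathcal F_0$-measurable, and their means $\mathbb EF_K/K$ tend to zero. Let $\xi$ be a weak subsequential limit in $L^2$. Telescoping and using (3),

$$
\sum_{i=1}^N\xi^{(K)}\circ\vartheta^i=\frac1K\sum_{k=0}^{K-1}(F_{-k,N}-F_{-k,0})+O(N^2/K)\ge F_N-C-O(N^2/K).
$$

Weak limits preserve inequalities, so $\Xi_N=\sum_{i=1}^N\xi\circ\vartheta^i$ satisfies $\Xi_N\ge F_N-C$. Since $\mathbb E\Xi_N=0$ and $\mathbb EF_N=O(1)$, it follows that $\|\Xi_N-F_N\|_1=O(1)$.

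On $L^1(\mathcal F_0)$ define $\Pi\zeta=\mathbb E[\zeta\circ\vartheta\mid\mathcal F_0]$. By (4), the sums $\sum_{k=1}^N\Pi^k\xi=\mathbb E[\Xi_N\mid\mathcal F_0]$ are bounded in $L^1$. Fact 1 gives $\xi=\zeta-\Pi\zeta$. The variables

$$
\delta_i=\zeta\circ\vartheta^i-(\Pi\zeta)\circ\vartheta^{i-1}
$$

are stationary martingale differences, and their sums satisfy $\Xi_N-M_N=\Pi\zeta-(\Pi\zeta)\circ\vartheta^N$. Hence

$$
\sup_N\|F_N-M_N\|_1<\infty . \tag{7}
$$

By (5) and (7), $\mathbb E|M_N|\le C\sqrt N$. Fact 2 then shows that $N^{-1}\sum_{i\le N}\delta_i^2$ is tight. Since $B$ is ergodic, the ergodic theorem forces $\mathbb E\delta_1^2<\infty$.

Construct $\delta'_i$ from $F'$ in the same way. By (7), $F_m-F_n=O_P(1+\sqrt{|m-n|})$, and likewise for $F'$. So Lemma 2 applies with $w=\sqrt n$. Fact 3, applied to $\delta'_i-\alpha\delta_i$, proves (b) with

$$
\sigma^2=\frac{\mathbb E(\delta'_1-\alpha\delta_1)^2}{h+\tilde h}. \qquad ∎
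$$

## V. One-dependent sources

From now on $B$ is a fair coin on $\{0,1\}$. Then $F'=0$, and (2) becomes

$$
h\,(n_A-n_B)=-\alpha F_n-u+o_P(w). \tag{8}
$$

We put $\kappa=\alpha/\sqrt{h+\tilde h}$.

A classical hidden Markov source, usually attributed to Furstenberg, already gives a non-Gaussian learning function. The mechanism is close to that of the Keep–Switch example in [11]. Let $A$ emit $U_i+U_{i+1}\bmod2$, where the $U_i$ are independent bits equal to $1$ with probability $1/3$. For $|x|=N$,

$$
p(x)=2\Big(\frac{\sqrt2}{3}\Big)^{N+1}\cosh\Big(\frac{\ln2}{2}\sum_{i=0}^N(-1)^{x_1+\dots+x_i}\Big).
$$

Under $B$ the inner sum is a simple random walk. So (8) gives $f(s)=\Pr(\tfrac12\kappa\ln2\,|Z|>s)$, and $P\to1$ at the predicted crossover. The constructions below go much further.

### A. Sources with prescribed word probabilities

Call a real function $G$ on binary words **admissible** if:

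- $G(\emptyset)=0$ and $G(xy)\le G(x)+G(y)$;
- adding a letter at either end changes $G$ by at most a constant $C_0$ in absolute value.

**Lemma 3.** *Let $G$ be admissible and let $\epsilon=e^{-C_0}/12$. There is a one-dependent source $A$ on $\{0,1,*\}$ with*

$$
p(x)=\epsilon^{|x|}e^{G(x)}\quad\text{for every binary word }x.
$$

*It forms a regular pair with the fair coin.*

The construction extends that of Aaronson, Gilat, Keane and de Valk [20], who prescribe the probabilities of runs of a single letter. The positivity argument is the ratio induction familiar from the local lemma and hard-core gases [21].

*Proof.* Introduce a blank $\square$, and set $p(x_0\square x_1\cdots\square x_k)=\prod_ip(x_i)$ for binary, possibly empty, words $x_i$. Extend $p$ multilinearly to words containing $*$ by the formal rule $*=\square-0-1$. Then, for all words $x,y$, including empty ones,

$$
p(x0y)+p(x1y)+p(x{*}y)=p(x)p(y).
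$$

If $p$ is nonnegative, this identity gives consistency, stationarity and one-dependence. Regularity is immediate from the formula for $p$. It remains to prove positivity.

Fix binary words $x_0,x_1,\ldots$, and put

$$
R_j=\frac{p(x_0{*}x_1{*}\cdots{*}x_j)}{p(x_0)\cdots p(x_j)},\qquad R_{-1}=R_0=1 .
$$

Expand the stars, and group the terms by the number $l$ of final stars that are all replaced by binary letters. This gives

$$
R_j=R_{j-1}+\sum_{l=1}^j(-1)^l\,t_{j,l}\,R_{j-l-1},
$$

where

$$
0\le t_{j,l}=\sum_{\omega\in\{0,1\}^l}\frac{p(x_{j-l}\,\omega_1\,x_{j-l+1}\cdots\omega_l\,x_j)}{p(x_{j-l})\cdots p(x_j)}\le(2\epsilon e^{C_0})^l=6^{-l}.
$$

Suppose $R_i\ge R_{i-1}/2>0$ for $0\le i<j$. Then $R_{j-l-1}\le2^lR_{j-1}$, so

$$
|R_j/R_{j-1}-1|\le\sum_{l\ge1}3^{-l}=1/2 .
$$

This closes the induction. ∎

### B. Learning functions of prescribed shape

**Theorem 2.** *Let $B$ be a fair coin.*

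*(a) Let $f_0:[0,1]\to(0,1)$ be continuously differentiable, with $f_0'<0$. There is a one-dependent source $A$ on three letters such that the pair is regular and has a learning function $f$ with*

$$
f(s_0+\kappa t)=f_0(t)\qquad(0\le t\le1)
$$

*for some $s_0$.*

*(b) There is a one-dependent source $A$ on three letters such that the pair is regular and $P$ has no limit at any fixed limiting value of $s$.*

*Proof.* Let $S(x)$ be the number of ones minus the number of zeros in $x$.

(a) Define $z(t)$ by $\Pr(|Z|>z(t))=f_0(t)$. Let $\phi$ be its inverse on $[z(0),z(1)]$, and put $\Lambda=\max\phi'$. Extend $\phi$ continuously to $[0,\infty)$, with slope $\Lambda$ outside that interval. Choose $K$ bounding both $|\phi(z)-\Lambda z|$ and $|\phi(z)-z\phi'(z)|$. Set

$$
\Gamma(N,v)=\sqrt N\,\big[3K+\phi(|v|/\sqrt N)\big],\qquad G(x)=\Gamma(|x|,S(x)),\qquad G(\emptyset)=0 .
$$

The function $\Gamma$ is continuous and piecewise continuously differentiable, with

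$$
|\partial_v\Gamma|\le\Lambda,\qquad 0\le\partial_N\Gamma\le2K/\sqrt N,\qquad \Gamma(N,v)\ge\Lambda|v|+2K\sqrt N. \tag{9}
$$

So adding a letter changes $G$ by a bounded amount. If $|x|\ge|y|\ge1$, then

$$
G(xy)=G(yx)\le G(x)+\Lambda|S(y)|+2K|y|/\sqrt{|x|}\le G(x)+G(y).
$$

Thus $G$ is admissible. Let $A$ be the source given by Lemma 3.

Since $\mathbb EG(X_1\ldots X_N)=O(\sqrt N)$, we have $\tilde h=-\ln\epsilon$ and $F_m=-G(X_1\ldots X_m)$. By (9), $F_m-F_n=O_P(n^{1/4})$ for $m=n+O(\sqrt n)$. Also, $-F_n/\sqrt n$ converges in law to $3K+\phi(|Z|)$. By (8),

$$
f(s)=\Pr\big(\kappa[3K+\phi(|Z|)]>s\big).
$$

This proves (a), with $s_0=3K\kappa$.

(b) Let $\chi$ interpolate $\sqrt N$ linearly between integers $0=N_0<N_1<\cdots$ with $N_{j+1}/N_j\to\infty$. It is concave and increasing, so $G(x)=S(x)+\chi(|x|)$ is admissible. As in (a), $F_m=-G(X_1\ldots X_m)$ and Lemma 2 applies with $w=\sqrt n$.

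The ratio $\chi(n)/\sqrt n$ equals $1$ at $n=N_j$ and tends to $0$ along $n=\lfloor\sqrt{N_jN_{j+1}}\rfloor$. Along these two sequences, $P$ tends to $\Pr(\kappa(Z+1)>s)$ and to $\Pr(\kappa Z>s)$. The two limits differ for every $s$. ∎

### C. Transients of maximal width

We now prove the lower bound that matches Theorem 1.

**Theorem 3.** *Let $B$ be a fair coin and let $r$ be any unbounded gauge. There are a one-dependent source $A$ on three letters and $c>0$ such that the pair is regular, $\tilde H_N-N\tilde h=O(r(N))$, and*

$$
\liminf P\ge c\qquad\text{whenever } u\le c\,w_r(n).
$$

*In particular, the pair has no learning function.*

*If $r(N)=N^{2-a}$ for $N\ge1$, with $1<a<2$, then moreover $P\to\Pr(Y>t)$ as $u/n^{1/a}\to t$. Here $Y$ is a nondegenerate centered $a$-stable variable, totally skewed to the left.*

The idea is to charge a large amount of information for certain rare short patterns, and to spread the charge over many letters so that the pair stays regular.

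Place a *cut* between every $0$ and an immediately following $1$. The cuts divide $X$ into *blocks* $1^i0^j$ with $i,j\ge1$. A block is *complete* in a word if both of its cuts are internal to the word.

The complete blocks $b_1,b_2,\ldots$ of $X_1X_2\ldots$ are independent, with $\Pr(1^i0^j)=2^{-i-j}$ and mean length $4$. The same is true when we read leftwards from a fixed position. The number $k_m$ of complete blocks in $X_1\ldots X_m$ is $m/4+O_P(\sqrt m)$.

Given a cost $J\ge0$ on blocks, let $\Sigma(x)$ be the total cost of the complete blocks of $x$. For a random block, put

$$
\mu=\mathbb EJ,\qquad \rho(N)=\mathbb E[J\min(J,N)],\qquad V=\sum_{i\le n/4}(J(b_i)-\mu).
$$

For such sums, the scale (1) is essentially the $K$-function of Klass [22]. We give a direct proof of the estimates we need.

**Lemma 4.** *Suppose $\mu<\infty$ and $\rho(N)\asymp r(N)$ for $N\ge1$, where $r$ is an unbounded gauge. Let $w=w_r(n)$.*

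*(i) For every deterministic $m=n+O(w)$, one has $\Sigma(X_1\ldots X_m)-\mu m/4=V+o_P(w)$.*

*(ii) $V=O_P(w)$, and $\liminf\Pr(V\le-cw)>0$ for some $c>0$.*

*(iii) If $\Pr(J>z)\asymp z^{-a}$ as $z\to\infty$, with $1<a<2$, then $\liminf\Pr(\pm V\ge Mw)>0$ for both signs and every $M$.*

*Proof.* (i) We have $k_m-n/4=O_P(w)$. By the strong law of large numbers, all centered partial sums of $O(w)$ costs are simultaneously $o_P(w)$. The remaining error is $\mu(k_m-m/4)=O_P(\sqrt n)=o_P(w)$.

(ii) For $z\ge0$ one has $e^{-z}-1+z\asymp\min(z,z^2)$. Since $\rho$ is unbounded, as $\theta\downarrow0$,

$$
\ln\mathbb Ee^{-\theta(J-\mu)}=\mathbb E[e^{-\theta J}-1+\theta J]+O(\theta^2)\asymp\theta^2r(1/\theta).
$$

For each fixed $\lambda\ge1$ and all large $n$, equation (1) then gives

$$
\ln\mathbb Ee^{-\lambda V/w}\asymp\lambda^2\,\frac{r(w/\lambda)}{r(w)}, \tag{10}
$$

with constants independent of $\lambda$. In particular $\mathbb Ee^{-V/w}\ge e^{c}$ and $\mathbb Ee^{-2V/w}\le C$. The Paley–Zygmund inequality bounds $\Pr(e^{-V/w}\ge e^{c/2})$ away from zero. Since $V$ is centered, we also have $\mathbb E|V|=2\,\mathbb E\max(-V,0)\le Cw$.

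(iii) Here $r(N)\asymp N^{2-a}$, so (10) is of order $\lambda^a$. By the Paley–Zygmund inequality, the event $-V/w\ge(c\lambda^a-\ln2)/\lambda$ has probability bounded below for each fixed $\lambda$. Taking $\lambda$ large proves the claim for the negative sign.

For the positive sign, take $M$ large. Require that one cost exceed $3Mw$, that no other cost do so, and that the centered sum of the others be at least $-Mw$. By (ii) and a union bound, the last two conditions hold with probability at least $1/2$. The events corresponding to the $\lfloor n/4\rfloor$ choices of the large cost are disjoint. Their total probability is therefore at least $cM^{-a}$, and on each of them $V\ge Mw$ for large $n$. ∎

*Proof of Theorem 3.*

**The costs.** Put $m_j=2r(j)-r(j-1)-r(j+1)\ge0$ for $j\ge1$. Then $\sum_jm_j=1$, and $\sum_jm_j\min(j,N)=r(N)$ for integer $N$. Let $J^*$ equal $j$ with probability $m_j/(2j)$, and $0$ otherwise. Thus

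$$
\mathbb EJ^*=\tfrac12,\qquad \mathbb E[J^*\min(J^*,N)]=\tfrac12r(N).
$$

We imitate $J^*$ by a function of a block. List the blocks in order of nondecreasing length, and let $\pi(b)$ be the total probability of $b$ and all later blocks.

A block of length $\ell$ has probability $2^{-\ell}$, while the longer blocks have total probability $(\ell+1)2^{-\ell}$. So the ratios of successive values of $\pi$ are at least $1/2$ and tend to $1$. For a random block and $0<z\le1$, the probability $\Pr(\pi(b)\le z)$ is the largest value of $\pi$ not exceeding $z$. It therefore lies in $[z/2,z]$ and is asymptotic to $z$ as $z\to0$.

Define

$$
J(b)=\max\{j\ge0:\Pr(J^*\ge j)\ge\pi(b)\}.
$$

The ratio $\Pr(J\ge j)/\Pr(J^*\ge j)$ lies in $[1/2,1]$ and tends to $1$. Consequently $\mu\le1/2$ and $\rho\asymp r$.

**The source.** Define

$$
T(x)=\min_v\big[\Sigma(v)+|x|-|v|\big],
$$

where $v$ runs over the contiguous subwords of $x$, including the empty word.

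Every subword of $xy$ splits into a subword $v_1$ of $x$ and a subword $v_2$ of $y$, and $\Sigma(v_1v_2)\ge\Sigma(v_1)+\Sigma(v_2)$. Hence $T(xy)\ge T(x)+T(y)$. As $T\ge0$, adding a letter at either end cannot decrease $T$. It increases $T$ by at most $1$, because the same $v$ remains available.

So $G=-T$ is admissible. Let $A$ be the source given by Lemma 3. Then

$$
I_N=-N\ln\epsilon+\Sigma(X_1\ldots X_N)-W_N,\qquad W_N=(\Sigma-T)(X_1\ldots X_N)\ge0. \tag{11}
$$

**The boundary term.** Deleting $i$ letters from one end of a word can destroy only complete blocks among the first $i$ counted from that end. Therefore $W_N\le Q_N+Q'_N$, where each term has the law of

$$
Q_N=\max_{0\le i\le N}\sum_{l\le i}(J(b_l)-1).
$$

This walk has negative drift, so its overall maximum is finite almost surely. Hence $W_N=O_P(1)$.

To bound the mean we use Kingman's inequality [23]: a random walk whose steps have mean $-\gamma<0$ and variance $v$ has expected supremum at most $v/(2\gamma)$. Apply it to the steps $J\,\mathbf 1_{J\le N}-1$, for which $\gamma\ge1/2$, and add back the costs above $N$. This gives

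$$
\mathbb EQ_N\le\mathbb E[J^2;J\le N]+N\,\mathbb E[J;J>N]=\rho(N).
$$

**The cross entropy.** Let $\ell$ be the length of a random block. Counting occurrences of the patterns $0b1$ gives

$$
\mathbb E\Sigma(X_1\ldots X_N)=\tfrac14\mathbb E[J\,(N-\ell-1)_+]=\tfrac14\mu N-\tfrac14\mathbb E[J\min(N,\ell+1)].
$$

Now $J\min(N,\ell+1)\le J\min(N,J)+(\ell+1)^2$. Together with (11) and the bound on $\mathbb EQ_N$, this yields

$$
\tilde h=-\ln\epsilon+\mu/4,\qquad \tilde H_N-N\tilde h=O(r(N)).
$$

**The transient.** By (11) and Lemma 4(i), $F_m=V+o_P(w)$ for $m=n+O(w)$. Lemma 2 therefore gives

$$
h\,(n_A-n_B)=-\alpha V-u+o_P(w). \tag{12}
$$

The lower bound on $P$ follows from Lemma 4(ii). Since $w/\sqrt n\to\infty$, it applies at every fixed value of $s$. This is incompatible with $f(+\infty)=0$.

Finally, if $r(N)=N^{2-a}$, then $m_j\sim(2-a)(a-1)j^{-a}$, so $\Pr(J\ge j)\sim cj^{-a}$. By the classical stable limit theorem, $V/n^{1/a}$ converges to a centered $a$-stable law totally skewed to the right. The last assertion follows from (12). ∎

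Since $w/n=r(w)/w\ge r(n)/n$, the ratio $w/n$ can be made to vanish as slowly as we wish. Thus the crossover law $L_B=L_A^{\alpha+o(1)}$ admits no general rate, even among regular one-dependent pairs.

### D. A binary source without forbidden words

The sources of Theorems 2 and 3 use a letter that $B$ never emits. Our last example allows exactly the same words as $B$. It records the ascents of a series of independent integers.

**Theorem 4.** *Fix $1<a<2$ and put $\beta=2^{1/a}$. Let the $U_i$ be independent, with $\Pr(U_i=k)=\nu_k\propto\exp(-\beta^k)$ for $k\ge0$. Let $A$ emit $1$ when $U_i<U_{i+1}$ and $0$ otherwise, and let $B$ be a fair coin.*

*Then $A$ is one-dependent, every binary word has positive probability, and $\tilde H_N=N\tilde h+O(1)$ with $\tilde h<\infty$. Nevertheless, for every real $t$,*

$$
0<\liminf P\le\limsup P<1\qquad\text{as } u/n^{1/a}\to t .
$$

*In particular, the pair has no learning function.*

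*Proof.* One-dependence is clear. Suppose that $x$ ends in $0$ and $y$ begins with $1$. Condition on the value $k$ of the one variable $U_i$ that they share in $xy$. The two words are then independent, and both conditional probabilities are nonincreasing in $k$. Comparing each sum over $k$ with its term $k=0$ gives

$$
\nu_0\,p(x)p(y)\le p(xy)\le\nu_0^{-2}\,p(x)p(y). \tag{13}
$$

So $-\ln p$ is additive across cuts, up to a bounded error.

Give a block the cost $J(b)=-\ln p(b)$. The block $1^i0^j$ is produced by the values $0,1,\ldots,i,0,\ldots,0$, and it forces its $(i+1)$-th value to be at least $i$. Hence

$$
\beta^i-C\le J(1^i0^j)\le C(\beta^i+j).
$$

It follows that $\Pr(J>z)\asymp z^{-a}$ and $\rho(N)\asymp N^{2-a}$. Every word lies inside a concatenation of blocks, so (13) also shows that every word has positive probability.

The block $\hat b$ covering a fixed position $m$ has the length-biased law. Its mean cost is $\mathbb E[\ell J]/4$, which is finite because $\beta<2$. Each subword of $\hat b$ has information $-\ln p$ between $0$ and $J(\hat b)$. Applying (13) at the ends of $\hat b$ therefore gives

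$$
\mathbb E|I_{0,m+k}-I_{0,m}-I_{m,m+k}|\le C+2\,\mathbb EJ(\hat b). \tag{14}
$$

By Fekete's lemma, $\tilde H_N=N\tilde h+O(1)$. Next, divide $X$ into independent segments of a large fixed length. The law of large numbers and (14) show that $I_m/m\to\tilde h$ in probability.

Now put

$$
D_k=-\ln p(b_1\ldots b_k)-\sum_{i\le k}J(b_i).
$$

By (13), this quantity is additive under concatenation up to a bounded error, and it vanishes on a single block. Thus $\mathbb ED_k=\gamma k+O(1)$ for some real $\gamma$. Also, adding or replacing one block changes $D_k$ by $O(1)$, so the Efron–Stein inequality gives $\operatorname{Var}D_k=O(k)$. Hence $D_{k_m}=\gamma m/4+O_P(\sqrt m)$.

The two incomplete end blocks contribute $O_P(1)$, so

$$
I_m=\Sigma(X_1\ldots X_m)+\gamma m/4+O_P(\sqrt m).
$$

Dividing by $m$ identifies $\tilde h=(\mu+\gamma)/4$. Lemmas 4 and 2 now give (12) with $w=n^{1/a}$, and Lemma 4(iii) gives the bounds on $P$. By monotonicity, the lower bound for $t=1$ holds at every fixed $s$, so there is no learning function. ∎

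This pair satisfies every hypothesis of Theorem 1(b) except regularity.

## VI. The sequential parsing

The experiments of [1] parse an actual concatenated file. We check that Theorems 2–4 also hold in that setting, with an unbounded window. Recall that $B$ is a fair coin. By monotonicity of the bounds below in $L_B$, it is enough to consider $\ln L_B\asymp\ln L_A$, and we restrict to this range.

Let $\tau$ be the first position beyond $L_B$ in the file $B$ at which a match fails. The next match begins at $\tau+1$ in the original LZ77, and at $\tau$ in the variant of [1]. We take $P$ to be the probability that this match lies wholly inside $A$.

If $\tau>2L_B$, then the letters in positions $L_B+1,\ldots,2L_B$ form a word with an earlier occurrence. This has probability at most $(L_A+L_B)2^{-L_B}$, which tends to zero.

Since $\tau$ is a stopping time, the letters after it form a fresh sequence $X$. The matches of $X$ in $A$ and in the first $L_B$ letters of $B$ have exactly the joint law of $(n_A,n_B)$.

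Starting one letter earlier changes each of these lengths by $O_P(1)$. Indeed, the variable

$$
1+n_A(X_1X_2\ldots)-n_A(X_0X_1\ldots)
$$

is nonnegative, and by stationarity it has mean $1$ when $X_0$ is an independent fair bit. So it has mean at most $2$ for each of the two values of $X_0$. The same holds for $n_B$.

It remains to bound the matches of $X$ that are not wholly inside $A$. A given earlier starting point yields a match of length $m$ with conditional probability at most $2^{-m}$, even when overlaps are allowed. A match that starts $j$ letters before the junction and crosses it must have length at least $j$. On the event $\tau\le2L_B$, the probability of any such match of length at least $m$ is therefore at most $(2L_B+m+1)2^{-m}$.

These matches thus have length at most $\log_2L_B+O_P(1)$. Lemma 1 gives $n_B=\log_2L_B+O_P(\ln\ln L_B)$. The actual and idealized match lengths consequently differ by $o_P(\sqrt n)$, and (8) holds for the sequential parsing as well.

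## VII. Conclusions

The scaling law of [1] does not follow from the decay of correlations. The algorithm probes $A$ along words that are typical of $B$. When $d(B\|A)>0$ these words are exponentially atypical of $A$, and Lemma 3 shows that even one-dependence leaves their probabilities largely free.

For regular pairs with short memory, the block cross entropy supplies the missing control. An error $O(r(N))$ confines the transient to a distance $O(w)$ from the predicted crossover, where $w^2=nr(w)$, and this bound is attained for every unbounded gauge. A bounded error gives a Gaussian learning function, possibly degenerate, and no weaker growth condition guarantees any learning function. This sharpness concerns the class of pairs. An individual pair with unbounded error may still have a learning function, as in Theorem 2(a).

Two cases remain outside these results. We have not decided whether a width larger than $\sqrt{\ln L_A}$ can occur for a regular short-memory pair whose sources allow the same words. Nor do the theorems cover pairs with infinite relative entropy, such as the Lozi maps considered in [1].

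## References

1. A. Puglisi, D. Benedetto, E. Caglioti, V. Loreto and A. Vulpiani, *Data compression and learning in time sequences analysis*, Physica D **180**, 92 (2003); arXiv:cond-mat/0207321.
2. J. Ziv and A. Lempel, IEEE Trans. Inf. Theory **23**, 337 (1977).
3. J. Ziv and N. Merhav, IEEE Trans. Inf. Theory **39**, 1270 (1993).
4. D. Benedetto, E. Caglioti and V. Loreto, Phys. Rev. Lett. **88**, 048702 (2002).
5. A. D. Wyner and J. Ziv, IEEE Trans. Inf. Theory **35**, 1250 (1989).
6. I. Kontoyiannis, J. Theoret. Probab. **11**, 795 (1998).
7. G. Cristadoro, M. Degli Esposti, V. Jakšić and R. Raquépas, *On a waiting-time result of Kontoyiannis: mixing or decoupling?*, arXiv:2209.09717.
8. A. J. Wyner, Ann. Appl. Probab. **9**, 780 (1999).
9. J.-R. Chazottes and E. Ugalde, *Entropy estimation and fluctuations of hitting and recurrence times for Gibbsian sources*, arXiv:math/0401093.
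10. G. Han, *Limit theorems in hidden Markov models*, arXiv:1102.0365.
11. T. Benoist, N. Cuneo, V. Jakšić and C.-A. Pillet, *On entropy production of repeated quantum measurements II. Examples*, arXiv:2012.03885.
12. H. Ishitani, Publ. Res. Inst. Math. Sci. **12**, 565 (1977).
13. A. Auffinger, M. Damron and J. Hanson, *Rate of convergence of the mean for sub-additive ergodic sequences*, arXiv:1408.4444.
14. P. Grassberger, Int. J. Theor. Phys. **25**, 907 (1986).
15. J. F. C. Kingman, J. Roy. Statist. Soc. B **30**, 499 (1968).
16. C.-G. Esseen and S. Janson, Stochastic Process. Appl. **19**, 173 (1985).
17. M. Lin and R. Sine, J. Operator Theory **10**, 153 (1983).
18. D. L. Burkholder, Ann. Probab. **1**, 19 (1973).
19. P. Billingsley, Proc. Amer. Math. Soc. **12**, 788 (1961).
20. J. Aaronson, D. Gilat, M. Keane and V. de Valk, Ann. Probab. **17**, 128 (1989).
21. A. D. Scott and A. D. Sokal, J. Stat. Phys. **118**, 1151 (2005).
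22. M. J. Klass, Ann. Probab. **8**, 350 (1980).
23. J. F. C. Kingman, Biometrika **49**, 315 (1962).
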